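\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{propA}{Proposition A1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{On Necessary Conditions with a Damped Second Adjoint for Near-Optimal Singular Stochastic Controls}}
\author{Claude}
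\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the maximum principle for $\eps$-optimal controls of a diffusion with a regular control, whose domain need not be convex, and an additive singular control. Peng's second adjoint process is replaced by a family of processes, damped by the singular control through any stable feedback gain of size $N\le\eps^{-1/2}$. For data of class $C^{2+\alpha}$ with bounded derivatives, $0<\alpha\le2$, each member satisfies the Hamiltonian inequality with error $O(\eps^{\alpha/(2+\alpha)}+(N^2\eps)^\gamma)$ for every $\gamma\in(0,1)$, up to an explicit moment factor. The threshold $N\sim\eps^{-1/2}$ and the restriction $\gamma<1$ are sharp. The inequality for the singular part holds with the sharp order $\eps^{1/2}$. For optimal controls and $C^2$ data with bounded derivatives, we obtain a maximum principle whose second-order term satisfies smooth fit in every dimension. An example shows that it is strictly stronger than the classical principle.
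\end{abstract}

\section{Introduction}

We study the control of the stochastic differential equation
\begin{equation}\label{state}
dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t+G_t\,d\eta_t,\qquad x_0=y,
\end{equation}
by a regular control $u$ and a nondecreasing process $\eta$. The cost and the value are
\begin{equation}\label{cost}
J(u,\eta)=\E\Big[h(x_T)+\int_0^T\ell(t,x_t,u_t)\,dt+\int_0^Tk_t\,d\eta_t\Big],\qquad V=\inf_{(u,\eta)}J(u,\eta).
\end{equation}

When $\eta$ is absent, the general maximum principle is due to Peng \cite{peng}. It involves a first adjoint pair $(\Psi,K)$ and a second adjoint process $Q$. Zhou \cite{zhou} showed that $\eps$-optimal controls satisfy it with error $\eps^\delta$ for each $\delta<1/3$, and Meng and Shen \cite{ms} reached $\delta=1/3$. For Lipschitz second derivatives, this order also follows from the uniform spike estimate of Ji and Xu \cite{jx}. Ji and Liu \cite{jl} give related descent estimates on convex control domains.

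Maximum principles for singular controls were obtained by Cadenillas and Haussmann \cite{ch}, Bahlali and Mezerdi \cite{bm}, and Dufour and Miller \cite{dm}, and recently in infinite dimensions by Hu, Liu and Tang \cite{hlt}. The work closest to ours is that of Hafayed, Abbas and Veverka \cite{hav}. Their Theorem 1 states two inequalities for near-optimal controls of \eqref{state}--\eqref{cost}, one for $u$ and one for $\eta$, both with error $\eps^\delta$, $\delta\le1/3$. In \cite{bm,hav} the process $Q$ is Peng's, and its equation contains no $d\eta$ term. Thus $Q$ measures the cost of a displacement of the state when the singular control does not react to it.

Our aim is to take this reaction into account. Wherever $\eta$ acts, it can be increased or decreased so as to absorb the displacement caused by a change of $u$. A feedback rule $\Lambda$ for doing so gives a new second adjoint process $Q^\Lambda$, with $Q^0=Q$. For data with bounded first and second derivatives in $x$ we prove the following.
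\begin{itemize}
\item For $C^{2+\alpha}$ data, the Hamiltonian inequality holds with $Q^\Lambda$ for every stable gain $\Lambda$ of size $N\le\eps^{-1/2}$. The error is of order $\eps^{\alpha/(2+\alpha)}+(N^2\eps)^\gamma$, $0<\gamma<1$, times a moment factor (Theorem \ref{main}(i)). The inequality of \cite{hav} is the single case $\Lambda=0$. Neither the range of $N$ nor that of $\gamma$ can be enlarged (Example \ref{ex2}).
\item The singular inequality holds with the sharp order $\eps^{1/2}$, and its dependence on the comparison control is explicit (Theorem \ref{main}(ii) and Example \ref{ex3}).
\item For an optimal control, the quadratic form of $Q$ can be replaced by the value of a singular linear-quadratic problem. This value is at most the form of $Q$, and it is constant along the direction in which $\eta$ is acting (Theorem \ref{limit}). In Example \ref{ex1} the classical conditions hold with zero error at a control that is not optimal, whereas the new condition decides optimality exactly.
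\end{itemize}
The moment factor and the modulus of continuity of the second derivatives do not appear in the statement of \cite{hav}. Example \ref{ex4} shows that a uniform power bound needs both, even for $\Lambda=0$. We make no general claim of sufficiency.

Several ingredients are classical. Absorbing a displacement by the singular control is in the spirit of the path comparisons of Karatzas and Shreve \cite{ks}, and smooth fit for value functions goes back to \cite{bsw}. Our variation of $u$ is a randomized form of the diffuse spike variation (see \cite{ly}), and the expansion and duality follow the pattern of \cite{peng}. Backward equations with finite-variation drivers are studied in \cite{hlt}. Here such a driver does not come from the data; it is a free parameter of the necessary condition.

Section 2 contains the assumptions and constructs $Q^\Lambda$. Section 3 proves the main theorem. Section 4 treats optimal controls and gives the examples. Standard estimates are collected in the Appendix.

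\section{Assumptions and formulation of the problem}

Let $W$ be an $l$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\F_t)$. The state lies in $\R^n$, and $\mathbb A_1$ is a nonempty Borel subset of a Euclidean space. A star denotes transposition, and matrices carry the Frobenius scalar product. For a process $z$ we write $\bar z=\sup_t|z_t|$ and $\|z\|_{[p]}=\|\bar z\|_p$, where $\|\cdot\|_p$ is the norm of $L^p(\Pp)$.

\begin{definition}
A \emph{regular control} is a progressive $\mathbb A_1$-valued process. A \emph{singular control} is an adapted, left-continuous, componentwise nondecreasing $\R^m$-valued process $\eta$ with $\eta_0=0$ and $\E|\eta_T|^2<\infty$. A pair $(u,\eta)$ of such controls is \emph{admissible}. It is \emph{$\eps$-optimal} if $J(u,\eta)\le V+\eps$.
\end{definition}

The requirement $\E\sup_t|u_t|^2<\infty$ of \cite{hav} may be added without changing any proof. Stieltjes integrals $\int_a^b$ are taken over $[a,b)$. For a left-continuous process $A$ of finite variation, $\Delta A_t=A_{t+}-A_t$, and $A^c$ is its continuous part. Fix $C_0\ge1$. The first two assumptions below are always in force.

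\begin{description}
\item[(H1)] Each $\varphi\in\{f,\sigma,\ell\}$ is jointly measurable, twice continuously differentiable in $x$, and satisfies $|\varphi(t,0,v)|+|\varphi_x|+|\varphi_{xx}|\le C_0$. These coefficients may be random, with progressive dependence on $(t,\omega)$. The function $h$ is $C^2$ and obeys the same bounds.
\item[(H2)] $G=(G^1,\dots,G^m):[0,T]\to\R^{n\times m}$ and $k:[0,T]\to\R^m$ are continuous and bounded by $C_0$.
\item[(H3)] There is $\alpha\in(0,2]$ such that the following holds for $\varphi=f,\sigma,\ell,h$. If $\alpha\le1$, then $\varphi_{xx}$ is $\alpha$-H\"older in $x$ with constant $C_0$. If $\alpha>1$, then $\varphi_{xxx}$ exists, is bounded by $C_0$, and is $(\alpha-1)$-H\"older in $x$ with constant $C_0$.
\end{description}

Fix an admissible pair $(u,\eta)$ with state $x$. Derivatives written without arguments are evaluated at $(t,x_t,u_t)$, or at $x_T$ in the case of $h$. For $Y\in\R^n$, $\sigma_xY$ is the matrix with columns $\sigma_x^iY$, $1\le i\le l$. The first adjoint equation is
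\begin{equation}\label{adj1}
d\Psi_t=-\Big(f_x^*\Psi_t+\sum_i\sigma_x^{i*}K^i_t+\ell_x\Big)dt+K_t\,dW_t,\qquad\Psi_T=h_x.
\end{equation}
With the sign opposite to that of \cite{hav}, put
\begin{gather*}
H(t,x',v)=\ell(t,x',v)+\langle\Psi_t,f(t,x',v)\rangle+\langle K_t,\sigma(t,x',v)\rangle,\\
\Gamma_t=H_{xx}(t,x_t,u_t),\qquad g_t=k_t+G_t^*\Psi_t,\qquad\kappa=1+\int_0^T(1+|K_t|)\,dt,\\
\BB(z,z')=\langle h_{xx}z_T,z_T'\rangle+\int_0^T\langle\Gamma_tz_t,z_t'\rangle\,dt.
\end{gather*}
By Proposition A1 of the Appendix, $\Psi$ is bounded and, for progressive $z,z'$,
\begin{equation}\label{Bbound}
|H_x|+|H_{xx}|\le C(1+|K_t|),\qquad\|\kappa\|_2\le C,\qquad\E|\BB(z,z')|\le C\|z\|_{[2]}\|z'\|_{[2]}.
\end{equation}
The first bound holds at all arguments $(t,x',v)$.

We now describe the reaction of the singular control. To a progressive bounded $m\times n$ matrix process $\Lambda$ with rows $\Lambda^j$ we attach the $n\times n$ matrix processes
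\[
A_t=\sum_j\int_0^tG^j_r\Lambda^j_r\,d\eta^j_r,\qquad\EE_t=I-\int_0^tdA_r\,\EE_r .
\]

\begin{definition}
Let $N,M\ge1$. The process $\Lambda$ is an \emph{$(N,M)$-gain} if
\begin{enumerate}
\item[1)] $|\Lambda^j_t|\le N$ and $I-\Delta A_t$ is invertible for all $j$ and $t$;
\item[2)] there is an adapted left-continuous symmetric process $S$, with $I\le S_t\le MI$, such that $\EE_t^*S_t\EE_t$ is nonincreasing in $t$.
\end{enumerate}
\end{definition}

Condition 2) is the stability referred to in the Introduction. Constants $C$ may depend on $T,C_0,M$, the dimensions, and the exponents in use. They never depend on $N$, $\eps$, $y$ or the controls. Two classes of gains will be used.

\smallskip\noindent\textbf{Gains of bounded variation.} If 1) holds and the variation $|A|_T$ is at most a constant $L$, then 2) holds with $S_t=e^{2(L-|A|_t)}I$ and $M=e^{2L}$, by Gronwall's inequality.

\smallskip\noindent\textbf{Canonical gains.} For $\lambda>0$ let
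\begin{equation}\label{canon}
\GG_t=\sum_j\int_0^tG^j_rG^{j*}_r\,d\eta^j_r,\qquad\Lambda^\lambda_t=\lambda G_t^*(I+\lambda\Delta\GG_t)^{-1}.
\end{equation}
Then $dA^c=\lambda\,d\GG^c$ and $I-\Delta A=(I+\lambda\Delta\GG)^{-1}$, so $\EE^*\EE$ is nonincreasing. Hence $\Lambda^\lambda$ is a $(\max\{1,C_0\lambda\},1)$-gain, however large $\lambda$ and $\eta_T$ are.

\smallskip
For a gain $\Lambda$ and a bounded progressive $n\times l$ matrix process $b$, consider
\begin{equation}\label{closed}
dY_t=f_xY_t\,dt+(\sigma_xY_t+b_t)\,dW_t-dA_t\,Y_t .
\end{equation}
Let $\Phi_{t,r}=\Phi^\Lambda_{t,r}$ be its fundamental matrix for $b=0$, with $\Phi_{t,t}=I$. The \emph{damped second adjoint process} is
\begin{equation}\label{Qdef}
Q^\Lambda_t=\E\Big[\Phi_{t,T}^*h_{xx}\Phi_{t,T}+\int_t^T\Phi_{t,r}^*\Gamma_r\Phi_{t,r}\,dr\,\Big|\,\F_t\Big].
\end{equation}

\begin{lemma}\label{lemQ}
Let $\Lambda$ be an $(N,M)$-gain.
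\begin{enumerate}
\item[(a)] Equation \eqref{closed} is uniquely solvable, and for $p\ge2$
\[
\E\Big[\sup_{t\le r\le T}|Y_r|^p\,\Big|\,\F_t\Big]\le C|Y_t|^p+C\,\E\Big[\Big(\int_t^T|b_r|^2dr\Big)^{p/2}\Big|\,\F_t\Big].
\]
\item[(b)] $Q=Q^\Lambda$ has a left-continuous version with $|Q|\le C$ and $Q_T=h_{xx}$. There is a progressive $R=(R^1,\dots,R^l)$ with $\int_0^T|R|^2dt<\infty$ a.s.\ such that
\begin{equation}\label{adj2}
\begin{aligned}
dQ={}&-\Big[f_x^*Q+Qf_x+\sum_i\big(\sigma_x^{i*}Q\sigma_x^i+\sigma_x^{i*}R^i+R^i\sigma_x^i\big)+\Gamma\Big]dt+\sum_iR^i\,dW^i\\
&+(dA^c)^*Q+Q\,dA^c+\Delta Q,\\
Q_t={}&(I-\Delta A_t)^*Q_{t+}(I-\Delta A_t).
\end{aligned}
\end{equation}
\item[(c)] Let $RY$ denote the matrix with columns $R^iY$. If $Y_0=0$ and $|R||b|$ is bounded, then
\begin{equation}\label{dual}
\E\BB(Y,Y)=\E\int_0^T\big[\langle Qb,b\rangle+2\langle Q\sigma_xY+RY,b\rangle\big]dt .
\end{equation}
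\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each path of $A$ has finite variation and only finitely many jumps larger than $1/2$. By 1), the paths of $\EE$ and $\EE^{-1}$ are therefore bounded. The substitution $Y=\EE\tilde Y$ turns \eqref{closed} into a linear It\^o equation with pathwise bounded coefficients and no $dA$ term. This gives existence, uniqueness, and the invertibility of $\Phi$.

Apply It\^o's formula to $\langle SY,Y\rangle=\langle\EE^*S\EE\tilde Y,\tilde Y\rangle$. The process $\tilde Y$ is continuous, and the integral against $d(\EE^*S\EE)$ is nonpositive. Hence
\[
|Y_r|^2\le M|Y_t|^2+C\int_t^r(|Y|^2+|b|^2)\,dt'+2\int_t^r\langle SY,(\sigma_xY+b)\,dW\rangle .
\]
Stop when $|Y|$ exceeds a given level and raise to the power $p/2$. The Burkholder--Davis--Gundy, Young and Gronwall inequalities give (a).

(b) Part (a), Proposition A1(2) and the conditional Cauchy--Schwarz inequality bound \eqref{Qdef} by $C$. By martingale representation, $\Pi_t=\Phi_{0,t}^*Q_t\Phi_{0,t}$ has a version which is a continuous It\^o process with drift $-\Phi_{0,t}^*\Gamma_t\Phi_{0,t}$. It\^o's formula for $Q_t=(\Phi_{0,t}^{-1})^*\Pi_t\Phi_{0,t}^{-1}$ yields \eqref{adj2}.

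(c) In the differential of $\langle QY,Y\rangle$ the $dA^c$ terms and the jumps cancel. Thus
\[
\langle Q_tY_t,Y_t\rangle+\int_0^t\big[\langle\Gamma Y,Y\rangle-\langle Qb,b\rangle-2\langle Q\sigma_xY+RY,b\rangle\big]dr
\]
is a local martingale. It is dominated by a multiple of the integrable variable $\kappa(1+\bar Y^2)$, so its expectation is zero.
\end{proof}

\section{Necessary conditions for near-optimality with a damped adjoint}

We begin with an exact formula for the variation of the cost. For a process $z$ set
\begin{align*}
\RR(z)={}&h(x_T+z_T)-h(x_T)-\langle h_x,z_T\rangle\\
&+\int_0^T\big[H(t,x_t+z_t,u_t)-H(t,x_t,u_t)-\langle H_x,z_t\rangle\big]dt .
\end{align*}

\begin{lemma}\label{lemJ}
Let $(u',\eta')$ be admissible, with state $x'=x+z$. Then $\E|\RR(z)|\le C\|z\|_{[2]}^2$ and
\begin{equation}\label{ident}
J(u',\eta')-J(u,\eta)=\E\int_0^Tg\,d(\eta'-\eta)+\E\int_0^T\big[H(t,x'_t,u'_t)-H(t,x'_t,u_t)\big]dt+\E\RR(z).
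\end{equation}
Moreover, for every $r>0$,
\begin{equation}\label{C2rem}
\big|\RR(z)-\tfrac12\BB(z,z)\big|\le\mathfrak o(r)\,\bar z^2+C\kappa\,\bar z^3/r,
\end{equation}
where the random variables $\mathfrak o(r)$ do not depend on $z$ and tend to $0$ in $L^2$ as $r\to0$.
\end{lemma}

\begin{proof}
Apply the product rule to $\langle\Psi,z\rangle$ and substitute the resulting expression for $\E\langle h_x,z_T\rangle$ into the difference of the costs. This gives \eqref{ident}. The stochastic integrals are martingales, because $\Psi$ is bounded, $K$ is square integrable and $\|z\|_{[2]}<\infty$. The bound on $\E|\RR(z)|$ follows from Taylor's formula and Proposition A1(3). For \eqref{C2rem}, distinguish the cases $\bar z\le r$ and $\bar z>r$, with
\[
\mathfrak o(r)=\sup_{|e|\le r}|h_{xx}(x_T+e)-h_{xx}(x_T)|+\int_0^T\sup_{|e|\le r}|H_{xx}(t,x_t+e,u_t)-\Gamma_t|\,dt .
\]
Since $\mathfrak o(r)\le C\kappa$, dominated convergence applies.
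\end{proof}

For a regular control $v$ write $\delta\varphi_t=\varphi(t,x_t,v_t)-\varphi(t,x_t,u_t)$, and put
\[
\HH^\Lambda_t(v)=\delta H_t+\tfrac12\langle Q^\Lambda_t\delta\sigma_t,\delta\sigma_t\rangle,\qquad\varpi_t=1+|\delta f_t|^2+|\delta\sigma_t|^2 .
\]
The process $\HH^\Lambda(v)$ is $dt\otimes d\Pp$-integrable, since $\|x\|_{[2]}<\infty$. The main result is the following.

\begin{theorem}[Damped maximum principle for near-optimal controls]\label{main}
Assume (H1) and (H2), and let $(u,\eta)$ be $\eps$-optimal, $\eps\ge0$.

(i) Assume also (H3). Let $0<\gamma<1$ and $p=6/(1-\gamma)$. Let $v$ be a regular control and $\rho$ a progressive $[0,1]$-valued weight such that
\[
\mu:=1+\Big\|\int_0^T\rho_t\varpi_t\,dt\Big\|_p<\infty .
\]
Then, for every $(N,M)$-gain $\Lambda$ with $N^2\eps\le1$,
\begin{equation}\label{first}
\E\int_0^T\rho_t\,\HH^\Lambda_t(v)\,dt\ \ge\ -C\mu\Big(\eps^{\frac{\alpha}{2+\alpha}}+(N^2\eps)^\gamma\Big).
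\end{equation}
If $\eps=0$, the left side is nonnegative even without (H3).

(ii) For every singular control $\eta'$,
\begin{equation}\label{second}
\E\int_0^Tg_t\,d(\eta'-\eta)_t\ \ge\ -C\big(\eps+\mathsf d\sqrt\eps\,\big),\qquad\mathsf d:=\Big\|\int_0^\cdot G\,d(\eta'-\eta)\Big\|_{[2]} .
\end{equation}
\end{theorem}

\begin{remark}
For $\rho\equiv1$ one has $\mu\le C(1+|y|^2+\|\eta_T\|_{2p}^2)$. If $\delta f$ and $\delta\sigma$ are bounded, no higher moment of $\eta_T$ is needed. For $\rho_t=(1+|x_t|^2)^{-1}$ one always has $\mu\le C$. The choice $\Lambda=0$, $N=1$, $\gamma=1/2$, $\rho\equiv1$ gives inequality (3.6) of \cite{hav} with $\delta=\alpha/(2+\alpha)$. This exponent is $1/3$ for $\alpha=1$ and $1/2$ for $\alpha=2$. Part (ii) corresponds to inequality (3.7) of \cite{hav}.
\end{remark}

\begin{proof}
We prove \eqref{second} first, because its proof supplies an estimate needed for \eqref{first}.

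\medskip\noindent\textbf{The singular variational inequality.}
For $0<\theta\le1$ apply Lemma \ref{lemJ} to $(u,\eta+\theta(\eta'-\eta))$. Proposition A1(1) gives $\|z\|_{[2]}\le C\theta\mathsf d$, whence
\begin{equation}\label{descent}
\E\int_0^Tg\,d(\eta'-\eta)\ge-\eps/\theta-C\theta\mathsf d^2 .
\end{equation}
If $\eps=0$, let $\theta\to0$. Otherwise take $\theta=1$ when $\mathsf d^2\le\eps$, and $\theta=\sqrt\eps/\mathsf d$ when $\mathsf d^2>\eps$.

\medskip\noindent\textbf{The Hamiltonian variational inequality.}
Dividing $\rho$ by $\mu$, we may assume $\|\int_0^T\rho\varpi\,dt\|_p\le1$ and prove \eqref{first} without the factor $\mu$. We may also replace $\rho$ by $L^{-1}\lfloor L\rho\rfloor\one_{\{|x|+|K|+|R|\le L\}}$ and let $L\to\infty$ at the end, by dominated convergence. So assume that $\rho$ takes finitely many values and that $x,K,R$ are bounded on $\{\rho>0\}$. The constants $C$ will not depend on $L$. Fix
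\[
0<\theta\le N^{-2},\qquad q=\frac\gamma{1-\gamma},\qquad s=(N^2\theta)^q\le1,
\]
and note that $p=6(q+1)$.

\smallskip\noindent\emph{Step 1: variation of the regular control.}
Split $[0,T)$ into $\nu$ equal intervals $I_1,\dots,I_\nu$. Let $U=(U_1,\dots,U_\nu)$ be independent uniform variables on $[0,1]$, defined on an auxiliary space with expectation $\E'$. For $t\in I_i$ put
\[
\xi_t=\one_{\{U_i<\theta\rho_t\}},\qquad\tilde\xi_t=\xi_t-\theta\rho_t .
\]
Let $u'=v$ where $\xi=1$ and $u'=u$ elsewhere. For each value of $U$ this is a regular control. Only finitely many controls arise, so $\E'$ is a finite average. In the rest of the proof, $\E$ and all norms include this average. Constants implicit in $O(\nu^{-a})$ may depend on everything except $\nu$ and the index $i$.

Suppose $\phi$ does not depend on $U$ and is bounded on $\{\rho>0\}$. Independence gives $\E'|\int_0^T\tilde\xi\phi\,dt|^2=O(\nu^{-1})$. These integrals are bounded, so they tend to zero in every $L^r$, $r<\infty$. With $\Xi=\int_0^T\xi\varpi\,dt$, we deduce that for large $\nu$
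\begin{equation}\label{lln}
\|\Xi\|_p\le2\theta,\qquad\Big\|\int_0^T\xi(1+|K|)\,dt\Big\|_2\le C\theta .
\end{equation}

Let $Y$ solve \eqref{closed} with $Y_0=0$ and $b=\tilde\xi\,\delta\sigma$, and set
\[
Z_t=-\int_0^tdA\,Y=Y_t-\int_0^tf_xY\,dr-\int_0^t(\sigma_xY+b)\,dW .
\]
We have $|b|^2\le(\xi+\theta\rho)\varpi$. Lemma \ref{lemQ}(a) and the second expression for $Z$ therefore give
\begin{equation}\label{YZ}
\|Y\|_{[2p]}+\|Z\|_{[2p]}\le C\sqrt\theta ,
\end{equation}
with $C$ independent of $N$. By linearity $Y=\sum_iY^{(i)}$, where $Y^{(i)}$ is driven by $b\one_{I_i}$. The process $Y^{(i)}$ depends on $U$ only through $U_i$, and
\begin{equation}\label{pieces}
\E'Y^{(i)}=0,\qquad\|Y^{(i)}\|_{[r]}=O(\nu^{-1/2})\quad(2\le r<\infty).
\end{equation}
In particular $\E'Z=0$. Also $\E'[\xi_tY_t]=\E'[\tilde\xi_tY_t]=\E'[\tilde\xi_tY^{(i)}_t]$ for $t\in I_i$. Hence, for vector-valued $\phi$ as above,
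\begin{equation}\label{cross}
\E\int_0^T\xi\langle\phi,Y\rangle\,dt=\E\int_0^T\tilde\xi\langle\phi,Y\rangle\,dt=O(\nu^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 2: reaction of the singular control.}
Define
\[
\tau=\inf\{t:N|Y_t|>1\}\wedge T,\qquad d\eta'^{\,j}_t=\big(1-\one_{\{t<\tau\}}\Lambda^j_tY_t\big)\,d\eta^j_t .
\]
The densities lie in $[0,2]$, so $(u',\eta')$ is admissible for each value of $U$. Moreover
\[
\int_0^tG\,d(\eta'-\eta)=Z_{t\wedge\tau}=Z_t+D_t,\qquad\bar D\le2\bar Z\,\one_{\{N\bar Y>1\}}\le2\bar Z(N\bar Y)^{2q},
\]
where the equality defines $D$. As $6(2q+1)\le2p$, H\"older's inequality and \eqref{YZ} yield
\begin{equation}\label{D}
\|D\|_{[6]}\le C\sqrt\theta\,s .
\end{equation}
Let $x+z$ be the state of $(u',\eta')$, and let $w=z-Y$. We claim that
\begin{equation}\label{zw}
\|z\|_{[12]}\le C\sqrt\theta,\qquad\|w\|_{[6]}\le C(\theta+\sqrt\theta\,s).
\end{equation}
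For $z$, use Proposition A1(1) with $F=Z_{\cdot\wedge\tau}$, $a^0=\xi|\delta f|$ and $b^0=\xi|\delta\sigma|$, noting that $\int a^0dt\le\sqrt{T\Xi}$. For $w$, use it with $F=D$ and
\[
a^0=C(|z|^2+\xi|z|)+\xi|\delta f|,\qquad b^0=C(|z|^2+\xi|z|)+\theta\rho|\delta\sigma| .
\]
Here $\int a^0dt+(\int|b^0|^2dt)^{1/2}\le C\big(\bar z^2+\Xi+\theta(\int\rho\varpi\,dt)^{1/2}\big)$, whose $L^6$ norm is at most $C\theta$. This proves \eqref{zw}.

Averaging \eqref{ident} over $U$, we obtain
\begin{equation}\label{three}
-\eps\le\E\int_0^Tg\,d(\eta'-\eta)+\E\int_0^T\xi\big[H(t,x+z,v)-H(t,x+z,u)\big]dt+\E\RR(z)=:T_1+T_2+T_3 .
\end{equation}

\smallskip\noindent\emph{Step 3: the first-order cost of the reaction.}
The process $\eta''=2\eta-\E'\eta'$ is a singular control, because its densities also lie in $[0,2]$. Since $\E'Z=0$, we have $\int_0^\cdot G\,d(\eta''-\eta)=-\E'D$. Apply \eqref{descent} to $\eta''$, with step size $1$. Its left side equals $-T_1$, so
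\begin{equation}\label{T1}
T_1\le\eps+C\|D\|_{[2]}^2\le\eps+C\theta s .
\end{equation}

\smallskip\noindent\emph{Step 4: the term $T_2$.}
The bracket in $T_2$ differs from $\delta H+\langle\delta H_x,Y\rangle$ by at most $C(1+|K|)(|w|+|z|^2)$. By \eqref{lln}, \eqref{cross} and \eqref{zw},
\begin{equation}\label{T2}
T_2\le\theta\,\E\int_0^T\rho\,\delta H\,dt+C\theta(\theta+s)+O(\nu^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 5: the term $T_3$.}
We show that
\begin{equation}\label{T3}
\big|T_3-\tfrac12\E\BB(Y,Y)\big|\le C\theta(\theta^{\alpha/2}+s)+O(\nu^{-1/2}).
\end{equation}
Without using (H3), estimates \eqref{Bbound}, \eqref{YZ} and \eqref{zw} give
\begin{equation}\label{crude}
\E|\BB(z,z)-\BB(Y,Y)|\le C\theta(\sqrt\theta+s).
\end{equation}
If $\alpha\le1$, then $|\RR(z)-\frac12\BB(z,z)|\le C\kappa\bar z^{2+\alpha}$, and \eqref{T3} follows.

Let $\alpha>1$. Then $|\RR(z)-\frac12\BB(z,z)-\frac16\mathcal C(z)|\le C\kappa\bar z^{2+\alpha}$, where
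\[
\mathcal C(z)=h_{xxx}(z_T,z_T,z_T)+\int_0^TH_{xxx}(z_t,z_t,z_t)\,dt .
\]
The expectation of $\kappa\bar z^{2+\alpha}$ is at most $C\theta^{1+\alpha/2}$. Further,
\[
\E|\mathcal C(z)-\mathcal C(Y)|\le C\,\E\big[\kappa\bar w(\bar z+\bar Y)^2\big]\le C\theta(\theta+s),
\]
while independence and \eqref{pieces} give $\E\mathcal C(Y)=\sum_i\E\mathcal C(Y^{(i)})=O(\nu^{-1/2})$.

It remains to improve \eqref{crude} after averaging. Let $X_0=0$ and
\[
dX=\big[f_xX+\tfrac12f_{xx}(Y,Y)+\xi\,\delta f\big]dt+\big[\sigma_xX+\tfrac12\sigma_{xx}(Y,Y)+\theta\rho\,\delta\sigma+\tilde\xi\,\delta\sigma_xY\big]dW .
\]
By Taylor's formula, Proposition A1(1) applies to $w-X$ with $F=D$ and
\begin{align*}
a^0&=C\big(|z|^3+|w|(|z|+|Y|)+\xi|z|\big),\\
b^0&=C\big(|z|^3+|w|(|z|+|Y|)+\xi|w|+\xi|z|^2+\theta|Y|\big).
\end{align*}
Use $\int\xi\,dt\le\Xi$ and H\"older's inequality with $\frac14=\frac16+\frac1{12}$. Then \eqref{lln}, \eqref{YZ}, \eqref{D} and \eqref{zw} give $\|w-X\|_{[4]}\le C\sqrt\theta(\theta+s)$. In the identity
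\[
\BB(z,z)-\BB(Y,Y)=2\BB(Y,X)+2\BB(Y,w-X)+\BB(w,w),
\]
the last two terms thus have $L^1$ norm at most $C\theta(\theta+s)$.

To treat the first term, write $X=X^{(0)}+\sum_{i,i'}X^{(i,i')}$. Each summand starts at zero and solves the equation with linear part $f_x,\sigma_x$. The drift and diffusion sources of $X^{(0)}$ are $\theta\rho\,\delta f$ and $\theta\rho\,\delta\sigma$. Those of $X^{(i,i')}$ are
\[
\tfrac12f_{xx}(Y^{(i)},Y^{(i')})+\one_{\{i=i'\}}\one_{I_i}\tilde\xi\,\delta f\qquad\text{and}\qquad\tfrac12\sigma_{xx}(Y^{(i)},Y^{(i')})+\one_{I_i}\tilde\xi\,\delta\sigma_xY^{(i')} .
\]
The process $X^{(0)}$ does not depend on $U$, and $X^{(i,i')}$ depends only on $(U_i,U_{i'})$. For $i\ne i'$ it has mean zero in each of these two variables separately. Finally $\|X^{(i,i)}\|_{[2]}=O(\nu^{-1})$ by \eqref{pieces}. Therefore
\[
\E\BB(Y,X)=\sum_i\E\BB(Y^{(i)},X^{(i,i)})=O(\nu^{-1/2}),
\]
and \eqref{T3} is proved.

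\smallskip\noindent\emph{Step 6: conclusion.}
We have $\E'\tilde\xi^2=\theta\rho(1-\theta\rho)$. By \eqref{dual} and \eqref{cross},
\[
\Big|\E\BB(Y,Y)-\theta\,\E\int_0^T\rho\,\langle Q^\Lambda\delta\sigma,\delta\sigma\rangle\,dt\Big|\le C\theta^2+O(\nu^{-1/2}).
\]
Insert this and \eqref{T1}--\eqref{T3} into \eqref{three}, let $\nu\to\infty$, and divide by $\theta$:
\begin{equation}\label{final}
\E\int_0^T\rho\,\HH^\Lambda(v)\,dt\ge-\frac{2\eps}\theta-C\big(\theta^{\alpha/2}+(N^2\theta)^q\big),\qquad0<\theta\le N^{-2}.
\end{equation}
For $\eps>0$, the choice $\theta=\min\{\eps^{2/(2+\alpha)},N^{-2}(N^2\eps)^{1-\gamma}\}$ gives \eqref{first}.

For $\eps=0$, replace Step 5 by \eqref{crude} and \eqref{C2rem} with $r=\theta^{1/4}$. This does not use (H3). It gives \eqref{final} with $\|\mathfrak o(\theta^{1/4})\|_2+\theta^{1/4}$ in place of $\theta^{\alpha/2}$, and we let $\theta\to0$.
\end{proof}

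The singular inequality has the following intrinsic form, where $g^-$ is the componentwise negative part of $g$.

\begin{corollary}\label{slack}
Under (H1) and (H2), every $\eps$-optimal pair satisfies
\[
\E\sup_t|g_t^-|\le C\sqrt\eps,\qquad\sum_j\E\int_0^T|g^j_t|\,d\eta^j_t\le C\big(\eps+\|\eta_T\|_2\sqrt\eps\,\big).
\]
\end{corollary}

\begin{proof}
For a stopping time $\tau<T$ take $\eta'=\eta+g_\tau^-\one_{(\tau,T]}$ in \eqref{second}. Then $\|g^-_\tau\|_2^2\le C(\eps+\sqrt\eps\|g_\tau^-\|_2)$, so $\E|g_\tau^-|^2\le C\eps$. By continuity of $g$ this holds for all $\tau\le T$. Using hitting times we get $\Pp(\sup_t|g_t^-|\ge a)\le C\eps/a^2$, and integration in $a$ gives the first bound. For the second take $d\eta'^{\,j}=(1-\operatorname{sgn}g^j)\,d\eta^j$.
\end{proof}

The gain may tend to infinity as $\eps\to0$ with no loss in the rate. The second adjoint process then nearly annihilates the active directions of the singular control.

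\begin{corollary}\label{fit}
Assume (H1)--(H3), and let $(u,\eta)$ be $\eps$-optimal, $0<\eps\le1$. Let $0<\beta<1/(2+\alpha)$, and let $\Lambda$ be the canonical gain with $\lambda=\eps^{-\beta}/C_0$. Let $v,\rho,\mu$ be as in Theorem \ref{main} for $\gamma=\alpha/((2+\alpha)(1-2\beta))$. Then
\[
\E\int_0^T\rho_t\HH^\Lambda_t(v)\,dt\ge-C\mu\,\eps^{\frac\alpha{2+\alpha}},\qquad\sum_j\E\int_0^T|Q^\Lambda_tG^j_t|^2\,d\eta^j_t\le C\eps^\beta .
\]
\end{corollary}

\begin{proof}
The first bound is \eqref{first} with $N=\eps^{-\beta}$ and $M=1$. For the second, apply It\^o's formula to $|Q|^2$ using \eqref{adj2}. The $dt$ coefficient is at least $|R|^2-C(1+|K|+|R|)$, hence at least $-C(1+|K|)$. The $dA^c$ terms contribute $4\lambda\tr(Q\,d\GG^c\,Q)$. At a jump, $Q_{t+}=(I+\lambda\Delta\GG_t)Q_t(I+\lambda\Delta\GG_t)$. Computing in an eigenbasis of $\Delta\GG_t\ge0$, we find
\[
|Q_{t+}|^2-|Q_t|^2\ge4\lambda\tr(Q_t\,\Delta\GG_t\,Q_t).
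\]
Since $|Q|\le C$, localization gives $4\lambda\,\E\int_0^T\tr(Q\,d\GG\,Q)\le C$. Finally, $\tr(Q\,d\GG\,Q)=\sum_j|QG^j|^2d\eta^j$.
\end{proof}

\section{Limiting optimality conditions and sharpness}

When $\eps=0$ the size of the gain is unrestricted, and we can optimize over the reaction. Call a progressive $\R^m$-valued process $\phi$ a \emph{response} if $\sum_j\int_0^T|\phi^j|\,d\eta^j\in L^2$. We measure responses by the $L^2$ norm of this variable. For a stopping time $\tau\le T$ and $b\in L^2(\F_\tau;\R^n)$, let $Y=Y^{\tau,b,\phi}$ vanish before $\tau$ and solve
\[
dY=f_xY\,dt+\sigma_xY\,dW+\sum_jG^j\phi^j\,d\eta^j\quad\text{on }[\tau,T],\qquad Y_\tau=b .
\]
Define the singular linear-quadratic problem
\[
\mathcal I_\tau(b,\phi)=\E[\BB(Y,Y)\mid\F_\tau],\qquad\hat q_\tau(b)=\operatorname*{ess\,inf}_\phi\mathcal I_\tau(b,\phi).
\]
The choice $\phi=0$ shows that $-\infty\le\hat q_t(b)\le\langle Q^0_tb,b\rangle$. By \eqref{Bbound} and Proposition A1(1), the map $(b,\phi)\mapsto\mathcal I_\tau(b,\phi)$ is continuous into $L^1$.

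\begin{theorem}\label{limit}
Assume (H1) and (H2), and let $(u,\eta)$ be optimal.

(i) For every regular control $v$ and almost every $t$,
\begin{equation}\label{strong}
\delta H_t+\tfrac12\sum_{i=1}^l\hat q_t(\delta\sigma^i_t)\ge0\qquad\text{a.s.}
\end{equation}

(ii) (Smooth fit.) Let $\tau\le T$ be a stopping time and $1\le j\le m$. Let $c$ be a bounded $\F_\tau$-measurable real variable vanishing outside $\{\tau<T,\ \eta^j_r>\eta^j_\tau\text{ for all }r\in(\tau,T]\}$. Then, for all $b\in L^2(\F_\tau;\R^n)$,
\[
\hat q_\tau(b+cG^j_\tau)=\hat q_\tau(b),\qquad\hat q_\tau(cG^j_\tau)=0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: pointwise form of Theorem \ref{main}.} Take $\eps=0$ and $\rho=\one_{\{\HH^\Lambda(v)<0\}}/\varpi$. For every gain we obtain
\begin{equation}\label{pointwise}
\HH^\Lambda_t(v)\ge0\qquad dt\otimes d\Pp\text{-a.e.}
\end{equation}

\emph{Step 2: $\mathcal I_\tau(0,\phi)\ge0$ for every response.} By continuity we may replace $\phi_r$ by $\phi_r\one_{\{|\phi_r|+|\eta_{r+}|\le L\}}$. Then $\phi$ and $\int|\phi^j|d\eta^j$ are bounded. For $B\in\F_\tau$ and small $\theta>0$, keep $u$ and take $d\eta'^{\,j}=(1+\theta\one_B\one_{[\tau,T)}\phi^j)\,d\eta^j$. Proposition A1(1) gives $\|z\|_{[6]}=O(\theta)$ and $\|z-\theta\one_BY^{\tau,0,\phi}\|_{[2]}=O(\theta^2)$. The first term in \eqref{ident} vanishes by Corollary \ref{slack}. Hence \eqref{C2rem}, with $r=\sqrt\theta$, yields
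\[
0\le\tfrac12\theta^2\,\E[\one_B\mathcal I_\tau(0,\phi)]+o(\theta^2).
\]
This proves the claim, and shows that $\hat q_\tau(0)=0$.

\emph{Step 3: responses that are linear in the displacement.} Let $\mathcal T_L$ be the set of progressive $m\times n$ matrix processes $\Theta$ with $|\Theta_r|\le L\one_{\{|\eta_{r+}|\le L\}}$. Enlarge the state by a second component which, under a generic control $(u',\eta')$, solves
\[
d\tilde x=f_x\tilde x\,dt+\sigma_x\tilde x\,dW+G\,d\eta',\qquad\tilde x_0=0 .
\]
Here $f_x,\sigma_x$ remain frozen along the optimal pair, and the cost is unchanged. The enlarged problem satisfies (H1) and (H2) with a larger $C_0$. The pair $(u,\eta)$ is optimal for it, and the added components of the first adjoint pair vanish.

For $\Theta\in\mathcal T_L$ put $\Lambda=(-\Theta,\Theta)$. The corresponding $A$ has uniformly bounded variation and $(\Delta A)^2=0$, so $\Lambda$ is a gain. Let $(Y,\tilde Y)$ solve the enlarged homogeneous equation \eqref{closed}, starting from $(b,0)$ at time $t$. Then $Y-\tilde Y=\Phi^0_{t,\cdot}b$, and so $Y=Y^{t,b,\phi}$ with $\phi=\Theta\Phi^0_{t,\cdot}b$. Thus \eqref{pointwise} says that for almost every $t$
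\begin{equation}\label{linear}
\delta H_t+\tfrac12\sum_i\mathcal I_t\big(\delta\sigma^i_t,\Theta\Phi^0_{t,\cdot}\delta\sigma^i_t\big)\ge0\qquad\text{a.s.}
\end{equation}

The $\sigma$-field $\F_T$ is countably generated up to null sets. Hence $\mathcal T_L$ is separable for the seminorm $\E\sum_j\int|\Theta|\,d\eta^j$. Convergence in this seminorm within $\mathcal T_L$ implies convergence of the responses in \eqref{linear}. Indeed, the variables $\int|\Theta|\,d\eta^j$ are bounded by $L^2$ and $\sup_r|\Phi^0_{t,r}\delta\sigma_t|$ is square integrable, so dominated convergence applies. Consequently, for $t$ outside a single null set, \eqref{linear} holds for all integers $L$ and all $\Theta\in\mathcal T_L$.

\emph{Step 4: arbitrary responses.} Fix such a $t$ and put $b=\delta\sigma_t$. Let $\phi$ be an $m\times l$ matrix whose columns are responses vanishing before $t$, and let $\mathcal I_t(b,\phi)$ denote the sum over the columns. Let $b^\dagger$ be the Moore--Penrose inverse of $b$. Then $P=b^\dagger b$ is an $\F_t$-measurable orthogonal projection with $bP=b$. By linearity, orthogonality and Step 2,
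\[
\mathcal I_t(b,\phi)=\mathcal I_t(b,\phi P)+\mathcal I_t(0,\phi(I-P))\ge\mathcal I_t(b,\phi P).
\]
Moreover $\phi P=\Theta\Phi^0_{t,\cdot}b$, where $\Theta_r=\phi_rb^\dagger(\Phi^0_{t,r})^{-1}$ for $r\ge t$ and $\Theta_r=0$ for $r<t$. The truncations $\Theta_r\one_{\{|\Theta_r|+|\eta_{r+}|\le L\}}$ belong to $\mathcal T_L$, and their responses tend to $\phi P$ by dominated convergence. Hence $\delta H_t+\frac12\mathcal I_t(b,\phi)\ge0$. Taking the essential infimum over each column proves (i).

\emph{Step 5: smooth fit.} The process $\zeta^L_r=\min\{1,L(\eta^j_r-\eta^j_{r\wedge\tau})\}$ has a progressive density, bounded by $L$, with respect to $d\eta^j$. Given a response $\phi$, add $c$ times this density to $\phi^j$ and call the result $\phi^L$. On $[\tau,T]$, the difference $D=Y^{\tau,b,\phi^L}-Y^{\tau,b+cG^j_\tau,\phi}$ satisfies
\[
D_r=F_r+\int_\tau^rf_xD\,dt+\int_\tau^r\sigma_xD\,dW,\qquad F_r=c\Big(\int_\tau^rG^j\,d\zeta^L-G^j_\tau\Big).
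\]
The process $F$ is bounded uniformly in $L$. By the continuity of $G$ and the assumption on $c$, we have $F_r\to0$ as $L\to\infty$ for every $r>\tau$. Proposition A1(1) shows that $\sup_{r\ge\tau}|D_r-F_r|\to0$ in $L^2$. With Proposition A1(3) and dominated convergence we get
\[
\E|D_T|^2+\E\int_\tau^T(1+|K|)|D|^2dt\to0 .
\]
Therefore $\mathcal I_\tau(b,\phi^L)\to\mathcal I_\tau(b+cG^j_\tau,\phi)$ in $L^1$, and $\hat q_\tau(b)\le\hat q_\tau(b+cG^j_\tau)$. Replacing $(b,c)$ by $(b+cG^j_\tau,-c)$ gives equality. The last assertion follows from $\hat q_\tau(0)=0$.
\end{proof}

For a scalar state there is an explicit condition, in which Peng's process is killed at the next action of the singular control.

\begin{corollary}\label{scalar}
Under the assumptions of Theorem \ref{limit}, let $n=1$ and
\[
\hat Q_t=\E\Big[\one_{\{\GG_T=\GG_t\}}(\Phi^0_{t,T})^2h_{xx}+\int_t^T\one_{\{\GG_r=\GG_t\}}(\Phi^0_{t,r})^2\Gamma_r\,dr\,\Big|\,\F_t\Big].
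\]
Then, for every regular control $v$ and almost every $t$, we have $\delta H_t+\frac12\hat Q_t|\delta\sigma_t|^2\ge0$ a.s.
\end{corollary}

\begin{proof}
For the canonical gain,
\[
\Phi^{\Lambda^\lambda}_{t,r}=\Phi^0_{t,r}\,e^{-\lambda(\GG^c_r-\GG^c_t)}\prod_{t\le t'<r}(1+\lambda\Delta\GG_{t'})^{-1}.
\]
As $\lambda\to\infty$ this tends to $\Phi^0_{t,r}\one_{\{\GG_r=\GG_t\}}$. Dominated convergence gives $Q^{\Lambda^\lambda}_t\to\hat Q_t$, and we pass to the limit in \eqref{pointwise} along integers $\lambda$.
\end{proof}

In the examples $l=1$, $\mathbb A_1=\{0,1\}$ and $\psi(r)=\sqrt{1+r^2}-1$.

\begin{example}[The new condition is strictly stronger]\label{ex1}
Let $\chi(x)=1-e^{-x^2}$, and let $c$ be a smooth function with compact support in $(0,T)\times(0,\infty)$. Take $dx=u\,dW+d\eta$, $y=0$, $k=1$ and
\[
h(x)=-x+\int_0^{x^+}\chi(r)\,dr,\qquad\ell(t,x,u)=-\tfrac12u\chi'(x)+(1-u)c(t,x).
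\]
Then (H1)--(H3) hold with $\alpha=1$. Consider $u\equiv1$ and $\eta_t=\sup_{r\le t}(-W_r)$, so that $x$ is reflected Brownian motion.

Since $\chi'(0)=0$, It\^o's formula shows that $\Psi_t=\chi(x_t)-1$ and $K_t=\chi'(x_t)$. Thus $g=\chi(x)\ge0$ and $\int g\,d\eta=0$. Next, $\Gamma_t=-\frac12\chi'''(x_t)$ and $\chi''(0)=2$, so
\[
d\chi'(x_t)=-\Gamma_t\,dt+\chi''(x_t)\,dW_t+2\,d\eta_t .
\]
Integrate this from $t$ to $T$. Integrate it also from $t$ to the first increase of $\eta$ after $t$, where $x=0$, or to $T$ if there is no such increase. This gives
\[
Q^0_t=\chi'(x_t)+2e(t,x_t),\qquad\hat Q_t=\chi'(x_t),\qquad e(t,x):=\E(\eta_{T-t}-x)^+ .
\]
Consequently
\[
\HH^0_t(v)=(1-v_t)(c+e)(t,x_t),\qquad\delta H_t+\tfrac12\hat Q_t|\delta\sigma_t|^2=(1-v_t)\,c(t,x_t).
\]
For $t>0$, $x_t$ has a positive density on $(0,\infty)$. So the condition of Corollary \ref{scalar} holds if and only if $c\ge0$.

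Here this condition is also sufficient. We have $h'\ge-1$ and $h''\ge\chi'$ on $\R$. It\^o's formula then gives $J(u',\eta')\ge\E\int_0^T(1-u'_t)c(t,x'_t)\,dt$ for every admissible pair, while $J(u,\eta)=0$.

On the other hand, $e$ is continuous and positive for $t<T$. For a small nonzero $c\le0$, all the classical conditions therefore hold with zero error, although $(u,\eta)$ is not optimal. No improvement of the exponents in the inequalities of \cite{hav} can detect this. Inequality \eqref{first} does, since $\E\int_0^T\HH^{\Lambda^\lambda}_t(0)\,dt\to\E\int_0^Tc(t,x_t)\,dt<0$ as $\lambda\to\infty$.
\end{example}

\begin{example}[The threshold for $N$ and the range of $\gamma$ are sharp]\label{ex2}
Let $T=3$, $n=3$, $m=2$, $k=0$ and $a,c\in(0,1]$. Consider
\begin{gather*}
dx^0=(u\one_{[0,1)}+x^0\one_{[1,2)})\,dW,\qquad dx^1=d\eta^1,\qquad dx^2=d\eta^2,\qquad y=(0,-a,-a),\\
h(x)=\psi(x^1+x^0)+\psi(x^2-x^0),\qquad\ell=-cu\one_{[0,1)} .
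\end{gather*}
Assumptions (H1)--(H3) hold with $\alpha=2$ and with $C_0$ independent of $a$ and $c$.

We first bound $V$ from below. For any control, $x^0_3=XZ$, where $X=\int_0^1u\,dW$ and $Z=e^{W_2-W_1-1/2}$ are independent. As $x^1,x^2\ge-a$,
\[
J\ge\E\psi\big((|X|Z-a)^+\big)-c\,\E X^2 .
\]
Since $\int_0^1u^2dt\le1$, the Burkholder--Davis--Gundy inequality gives $\E X^4\le C_1\E X^2$ with an absolute constant $C_1$. For $r_0=\sqrt{2C_1}$ it follows that $\E X^2\le2\E[X^2;|X|\le r_0]$. Choose $c_0\in(0,1)$ with $\psi(r)\ge c_0r^2$ on $[0,r_0]$. Given $L\ge1$, set $c=\frac12c_0\Pp(Z\ge2L)>0$. If $|X|\ge a/L$ and $Z\ge2L$, then $|X|Z-a\ge|X|$. Hence
\[
J\ge2c\,\E[X^2;a/L\le|X|\le r_0]-2c\,\E[X^2;|X|\le r_0]\ge-2ca^2/L^2 .
\]

The pair $u\equiv0$, $\eta^1=\eta^2=a\one_{(2,3]}$ has cost zero. It is thus $\eps$-optimal with $\eps=2ca^2/L^2$, and its processes $\Psi,K,\Gamma$ vanish. Take the rows $\Lambda^1=-\Lambda^2=(1/a,0,0)$. Then $A$ consists of one nilpotent jump of norm $\sqrt2$, so $\Lambda$ is a gain with $N=1/a$ and an absolute constant $M$. For $t<1$, the matrix $\Phi_{t,3}$ maps $(1,0,0)$ to $(Z,-Z,Z)$, which lies in the kernel of $h_{xx}(0)$. With $v\equiv1$ and $\rho\equiv1$ we get $\mu=5$ and
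\[
\E\int_0^3\HH^\Lambda_t(v)\,dt=-c=-\tfrac12L^2\,N^2\eps .
\]
Fix $L$ and let $a\to0$. Then $\eps\to0$ and $N^2\eps=2c/L^2\le L^{-2}$, but the error remains equal to $c$. So no uniform error bound tending to zero is possible for gains of size a fixed multiple of $\eps^{-1/2}$, however small the multiple. Since $L$ is arbitrary, \eqref{first} also fails for $\gamma=1$.
\end{example}

\begin{example}[The singular inequality is sharp]\label{ex3}
Let $dx=d\eta$, $y=-1$, $h=\psi$ and $\ell=k=0$. For $0<a<1$, the control $\eta=(1-a)\one_{(0,T]}$ is $\eps$-optimal with $\eps=a^2/2$, and $g\equiv\psi'(-a)\le-\sqrt\eps$. For $\eta'=\eta+\mathsf d\one_{(0,T]}$, the left side of \eqref{second} is at most $-\mathsf d\sqrt\eps$. Thus the exponent $1/2$ cannot be raised, and the factor $\mathsf d$ cannot be dropped.
\end{example}

\begin{example}[The role of $\mu$ and of (H3)]\label{ex4}
In both cases below $T=2$, $y=0$, $\ell=k=0$, $u\equiv0$ and $v\equiv1$.

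(a) Let $dx=ux\,dW+d\eta$ and $h(x)=-\cos x$. Let $r$ be a positive odd multiple of $\pi$, and let $\eta=r\one_B\one_{(1,2]}$ with $B\in\F_1$ and $\Pp(B)=r^{-2}$. This pair is $2r^{-2}$-optimal and $\E\eta_T^2=1$. We have $\Psi=K=0$, and $Q^0_t=-1$ on $B$ for $t>1$. Hence $\E\int_0^2\HH^0_t(v)\,dt=-1/2$ for every such $r$. So $\mu$ cannot be replaced by a bound on $\E\eta_T^2$.

(b) Let $dx=u\,dW+d\eta$. Take a smooth $\chi_0\ge0$ supported in $[-\frac12,\frac12]$ with $\chi_0(0)=1$, $\chi_0'(0)=0$ and $\chi_0''(0)=-1$. The function
\[
h(x)=\sum_{j\ge1}j^{-1}16^{-j}\chi_0\big(4^j(x-2^{-j})\big)
\]
has summands with disjoint supports and satisfies (H1). The control $\eta=2^{-j}\one_{(0,2]}$ is $16^{-j}$-optimal, and $\E\int_0^2\HH^0_t(v)\,dt=-1/j$. So (H1) and (H2) alone give no power of $\eps$ in \eqref{first}.
\end{example}

\section*{Appendix}

The estimates below are standard. For (2), compare \cite[Lemma 2.2]{jl}.

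\begin{propA}
(1) Let $p\ge2$ and $z_t=F_t+\int_0^ta\,dr+\int_0^tb\,dW$, where all processes are progressive, $|a|\le C|z|+a^0$ and $|b|\le C|z|+b^0$, with $a^0,b^0\ge0$. Then
\[
\|z\|_{[p]}\le C\Big(\|F\|_{[p]}+\Big\|\int_0^Ta^0dt\Big\|_p+\Big\|\Big(\int_0^T|b^0|^2dt\Big)^{1/2}\Big\|_p\Big).
\]
(2) The solution of \eqref{adj1} satisfies $|\Psi|\le C$ and $\E[\int_\tau^T|K|^2dt\mid\F_\tau]\le C$ for every stopping time $\tau\le T$.

\noindent(3) For every progressive $z$, one has $\E\int_0^T|K_t||z_t|^2dt\le C\|z\|_{[2]}^2$.
\end{propA}

\begin{proof}
For (1), apply the Burkholder--Davis--Gundy and Gronwall inequalities to the continuous process $z-F$, after localization.

For (2), the representation
\[
\Psi_t=\E\Big[(\Phi^0_{t,T})^*h_x+\int_t^T(\Phi^0_{t,r})^*\ell_x\,dr\,\Big|\,\F_t\Big]
\]
shows that $\Psi$ is bounded. It\^o's formula for $|\Psi|^2$ then gives $\E[\int_\tau^T|K|^2dt\mid\F_\tau]\le C+C\,\E[\int_\tau^T|K|\,dt\mid\F_\tau]$, and Young's inequality absorbs the last term.

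For (3), let $\tau_a=\inf\{t:|z_t|^2>a\}\wedge T$. By (2),
\[
\E\int_0^T|K||z|^2dt\le\int_0^\infty\E\Big[\one_{\{\tau_a<T\}}\int_{\tau_a}^T|K|\,dt\Big]da\le C\int_0^\infty\Pp(\bar z^2>a)\,da=C\|z\|_{[2]}^2 .\qedhere
\]
\end{proof}

\end{document}
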